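\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Sw}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\bl}{\bar\ell}
\newcommand{\bL}{\bar L}
\newcommand{\fplix}{\textsc{FPL-IX}\xspace}
\newcommand{\scout}{\textsc{Scout-IX}\xspace}

\title{The oracle complexity of bandit problems with side observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \fplix algorithm of Koc\'ak, Neu, Valko and Munos learns from semi-bandit feedback with side observations using at most $dT$ expected calls to an offline solver, where $d$ is the number of components and $T$ is the horizon. We ask how many calls are needed. For actions of size $m$ and graphs of independence number $\alpha$, we show that regret $R$ requires $\Omega(\min\{d/m,\,m\alpha T/R\})$ calls. We then give an algorithm that matches this bound up to factors polynomial in $m$ and $\log(dT)$ whenever $d\ge mT/R$. In particular, $\tO(\sqrt{m\alpha T})$ calls \emph{in the whole game} suffice for regret $\tO(m^{5/2}\sqrt{\alpha T})$. These guarantees hold for assignments, rankings and similar sets. An arbitrary action set costs a further factor $\exp(O(\sqrt{\log m\log (dT)}))$. The savings depend on the graphs being oblivious: if they may react to past actions, then $\Omega(\min\{d/m,\,\alpha(mT/R)^2\})$ calls are needed even for i.i.d.\ losses.
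\end{abstract}

\section{Introduction}

Suppose that a dispatcher sends one vehicle across a city every few minutes. Each vehicle reports the delays on its own route and on whichever nearby roads it happens to see. Feasible routes come from an external planner, which takes a cost for every road and returns the cheapest route. The planner is slow, so the dispatcher would like to reuse old routes. However, an old route may have become bad, and the old routes together may no longer see the roads that matter. How often must the planner be consulted?

This is an instance of online combinatorial optimization with side observations, as defined by Koc\'ak et al.~\cite{KNVM14}. An action is a set of at most $m$ out of $d$ components. In round $t$ the learner plays an action, pays the sum of its components' losses, and sees the loss of every component that the action points to in a directed graph $G_t$. The graph is disclosed only after the action is chosen. The planner is a \emph{linear optimization oracle} for the action set.

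Side observations were introduced for $m=1$ by Mannor and Shamir~\cite{MS11}. Alon et al.~\cite{ACGM13} showed that regret $\tO(\sqrt{\alpha T})$ is attainable on directed graphs of independence number $\alpha$. The \fplix algorithm of \cite{KNVM14} achieves $\tO(m^{3/2}\sqrt{\alpha T})$ against an oblivious environment. It builds its estimates by geometric resampling~\cite{NB13}, at a price of up to $d$ oracle calls per round in expectation. Wen~\cite{Wen25} reduced the regret to $\tO(m\sqrt{\alpha T})$ by mirror descent, which needs a projection onto the convex hull of the action set in every round. Chen et al.~\cite{CLKH26} made resampling cheaper for the special case of $m$-sets.

Far fewer than $T$ calls are known to suffice in two easier settings. With full information, the lazy leader of Kalai and Vempala~\cite{KV05} makes order $\sqrt T$ calls because it rarely changes its action. This approach is unavailable with bandit feedback, where regret plus switches must grow like $T^{2/3}$~\cite{DDKP14}. With i.i.d.\ data, the oracle can be called on a sparse schedule, as was shown for contextual bandits~\cite{AHKLLS14}, linear bandits~\cite{Ito19} and semi-bandits~\cite{KVO25}. For adversarial losses with semi-bandit or graph feedback, every algorithm that we know to have $\sqrt T$ regret on general action sets makes at least one call per round.

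We show that the right number of calls for regret $R$ is $\min\{d,\alpha T/R\}$, provided $d\ge T/R$ and ignoring powers of $m$ and subpolynomial factors. At $R\approx\sqrt{\alpha T}$ our results read as follows.
\begin{center}
\begin{tabular}{ll}
\hline
 & total number of oracle calls\\ \hline
\fplix \cite{KNVM14} & $dT$\\
upper bound (Theorem~\ref{thm:main}) & $\min\{d,\sqrt{\alpha T}\}+\sqrt{T/\alpha}$\\
lower bound (Theorem~\ref{thm:obl}) & $\min\{d,\sqrt{\alpha T}\}$\\
lower bound for adaptive graphs (Theorem~\ref{thm:ada}) & $\min\{d,T\}$\\ \hline
\end{tabular}
\end{center}
Thus, for $T\le\alpha d^2$, the whole game needs no more calls than \fplix budgets for a single round, up to the factors ignored above. The price is an extra factor $m$, and more logarithms, in the regret.

Our algorithm, \scout, measures for how long each component has been hidden from view, and recruits actions to watch it with a probability exponential in that time. This doubling resembles online set cover~\cite{AAABN09}. Small random pools of actions were used against oblivious adversaries by Peng and Zhang~\cite{PZ23}, to save memory under full information. We also use the implicit exploration (IX) estimates of \cite{KNVM14} and concentration bounds for them in the style of \cite{Neu15}, fixed share~\cite{HW98}, dyadic restarts~\cite{DGS15}, and a sparse version of the isolation lemma~\cite{MVV87}.

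The graphs enter the upper bound only through the following known statement. Throughout, graphs have all self-loops, so the in-neighborhood $N^-(i)$ contains $i$.

\begin{lemma}[{\cite[Lemma~10]{ACGM13}}]\label{lem:graph}
A directed graph with $n$ nodes and independence number $\alpha$ satisfies $\sum_i 1/|N^-(i)|\le 2\alpha\log(1+n/\alpha)$.
\end{lemma}

\section{Lower bounds for problems with side observations}

Let $\Sw\subseteq\{0,1\}^d$ be nonempty, with $\|v\|_1\le m\le d$ for all $v\in\Sw$. We identify an action with its support. In round $t$ the learner plays $V_t\in\Sw$ and suffers $V_t\cdot\ell_t$, where $\ell_t\in[0,1]^d$. It then sees $G_t$, and it sees $\ell_{t,i}$ for every $i$ whose in-neighborhood $N_t^-(i)$ meets $V_t$. We write $\alpha_t$ for the independence number of $G_t$ and
\[
A=\sum_{t=1}^T\alpha_t,\qquad L_t=\sum_{s\le t}\ell_s,\qquad R_T=\max_{v\in\Sw}\E\sum_{t=1}^T(V_t-v)\cdot\ell_t .
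\]
The environment is \emph{oblivious} if it fixes all losses and graphs in advance.

The learner accesses $\Sw$ through an oracle that maps $c\in\mathbb R^d$ to $\argmin_{v\in\Sw}v\cdot c$, with ties broken by a fixed order on $\{0,1\}^d$. Its actions must be feasible almost surely, whatever $\Sw$ is. Consequently it only plays actions that the oracle has returned: a run that plays any other action $v$ would be unchanged, and infeasible, on $\Sw\setminus\{v\}$. The number $N$ of calls is therefore at least the number of distinct actions played.

Both lower bounds assume $d\ge2m$ and take for $\Sw$ a family of $q=\lfloor d/m\rfloor\ge d/(2m)$ disjoint actions of size $m$.

\subsection{Oblivious observation systems}

\begin{theorem}\label{thm:obl}
Let $m\le R\le mT/8$. Suppose that a learner has $R_T\le R$ in every oblivious environment with all $\alpha_t\le\alpha$. Then in one such environment
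\[
\E N\ge\min\Big\{\frac d{4m},\ \frac{m\alpha T}{12R}\Big\}.
\]
This holds even if the learner is given all the graphs in advance.
\end{theorem}

\begin{proof}
Let $\tau=\lceil2R/m\rceil\le3R/m$ and take $\lfloor T/\tau\rfloor\ge mT/(6R)$ disjoint periods of $\tau$ rounds. Assign $n=\min\{q,\alpha\lfloor T/\tau\rfloor\}$ distinct actions to periods, at most $\alpha$ to each. During its period, an action is \emph{hidden}: its components are revealed only by its own components. Every other component is revealed by all components. An independent set with more than one element consists of components of distinct hidden actions, so $\alpha_t\le\alpha$.

In the null environment all losses are $1$. For an assigned action $a$, environment $a$ differs only in that the components of $a$ have loss $0$ while hidden. The event that $a$ is not played while hidden has the same probability in both environments. In environment $a$, the regret against $a$ is $m\tau$ on this event and is nonnegative otherwise. The event therefore has probability at most $R/(m\tau)\le1/2$. So in the null environment the expected number of distinct actions played is at least $n/2$.
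\end{proof}

\subsection{Adaptive observation systems}

An environment that sees the past actions can make all of them uninformative.

\begin{theorem}\label{thm:ada}
Let $0<R\le mT/8$. Suppose that a learner has $R_T\le R$ whenever the losses are i.i.d.\ and $G_t$ is a function of $V_1,\dots,V_{t-1}$ with $\alpha_t\le\alpha$. Then in one such environment
\[
\E N\ge\min\Big\{\frac d{8m},\ \frac{\alpha}{256}\Big(\frac{mT}R\Big)^2\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume $\alpha\le q$, since at $\alpha=q$ the minimum is already the first term. Split the actions into $\alpha$ classes of size at most $2q/\alpha$. The components of a not yet played action are revealed only by the components of the not yet played actions of its class. Every other component is revealed by all components. As before, $\alpha_t\le\alpha$.

The components of an action share one Bernoulli loss, independent across actions and rounds. Under $\PP_0$ all means are $1/2$. Under $\PP_a$ the mean of action $a$ is $1/2-\varepsilon$, where $\varepsilon=2R/(mT)\le1/4$. The regret guarantee forces $\PP_a(a\text{ is played})\ge1/2$.

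Let $D_a$ count the distinct actions played from the class of $a$. Until $a$ is first chosen, its loss is seen at most $D_a$ times, and each observation contributes at most $4\varepsilon^2$ to the relative entropy. Pinsker's inequality for the transcript stopped at that choice gives
\[
1/2\le\PP_0(a\text{ is played})+\varepsilon\sqrt{2\,\E_0D_a}.
\]
Averaging over $a$ yields $1/2\le\E_0N/q+2\varepsilon\sqrt{\E_0N/\alpha}$. One of the two terms is at least $1/4$.
\end{proof}

\section{Combinatorial semi-bandit problems with few oracle calls}

From now on the environment is oblivious. We say that $\Sw$ has \emph{width} $w$ if the learner knows a partition of the components into at most $m$ groups such that each action has at most $w$ components in each group. Assignments of $m$ users, rankings of $m$ items, and paths in an acyclic network of depth $m$ have width $1$. So does the set used in our lower bounds. Every action set has width $m$.

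We assume $d\ge2$ and that $T$ is a power of two; padding with zero losses and complete graphs at most doubles $T$ and $A$. The algorithm has one free parameter, a power of two $B\le T$. Multiples of $B$ are called \emph{checkpoints}. With $C_0$ a sufficiently large absolute constant, put
\begin{gather*}
\Lambda=\lceil C_0\log(dT)\rceil,\qquad \Gamma=2\exp\sqrt{\log w\log(dT)},\\
\eta=1/B,\qquad\gamma=4m/B,\qquad\Delta=\Lambda^2mB,\qquad\delta=(\Lambda m)^{-2}.
\end{gather*}
Note that $\Gamma=2$ for width $1$. The notation $\tO$ hides powers of $\Lambda$.

\subsection{Implicit exploration by scouts}

All exploration is done by \emph{scouts}. A scout has a component $i$, an integer weight $\nu\ge1$, and a short list of actions containing $i$. In each round, an active scout is selected with probability $\gamma\nu$ and plays the first action on its list. With the remaining probability, the round goes to a \emph{tracker}, whose observations are discarded.

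\paragraph{Estimates.}
Let $O_{t,i}$ indicate that a scout plays in round $t$ and reveals $i$. Let $o_{t,i}$ be the conditional probability of this event, which can be computed from $G_t$ without the oracle. Define
\[
h_{t,i}=\frac{\gamma}{o_{t,i}+\gamma},\qquad
\bl_{t,i}=\frac{\ell_{t,i}O_{t,i}}{o_{t,i}+\gamma}+2h_{t,i},\qquad
H_t=\sum_{s\le t}h_s,\qquad\bL_t=\sum_{s\le t}\bl_s .
\]
The first term of $\bl_{t,i}$ is the IX estimate, whose bias is at most $h_{t,i}$. The second term makes the estimate pessimistic. We call $H_{t,i}$ the \emph{hidden time} of component $i$.

\paragraph{Gaps.}
An interval $(s,t]=(a2^pB,(a+1)2^pB]\subseteq(0,T]$ with integers $a,p\ge0$ is \emph{dyadic}. Its cost is $\min_{v\in\Sw}v\cdot(\bL_t-\bL_s)+\Lambda mB$, which takes one call to compute. For checkpoints $s\le t$, let $M(s,t)$ be the least total cost of a partition of $(s,t]$ into dyadic intervals, and let $M_t=M(0,t)$. The \emph{gaps} of an action and of a component are
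\[
g_t(v)=v\cdot\bL_t-M_t+\Delta,\qquad g_t(i)=\min_{v\in\Sw,\,v\ni i}g_t(v),
\]
with $\min\emptyset=\infty$. Since the benchmark $M$ may switch to any action, no action can catch up with it:
\begin{equation}\label{eq:mono}
g_t(v)>0\quad\text{and}\quad g_t(v)\ge g_s(v)-\Delta\qquad\text{for all checkpoints }s\le t .
\end{equation}
Indeed, $(s,t]$ splits into at most $\Lambda/2$ dyadic intervals, so $M_t-M_s\le M(s,t)\le v\cdot(\bL_t-\bL_s)+\Delta/2$. Conversely, cutting an optimal partition of $(0,t]$ at $s$ creates at most $\Lambda$ new intervals and does not increase the sum of the minima. Hence
\begin{equation}\label{eq:cut}
0\le M(s,t)\le M_t-M_s+\Delta .
\end{equation}

\paragraph{The tracker.}
Each dyadic interval $(s,s']$ has its own vector $Z$ of independent standard exponentials. If its length is $2^pB$, then in each of its rounds it proposes the perturbed leader
\[
V_t^p=\argmin_{v\in\Sw}\ v\cdot\big(\eta(\bL_{t-1}-\bL_s)-Z\big).
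\]
Appendix~\ref{app:tracker} shows how to compute these leaders exactly with few calls. There are $P=\log_2(T/B)+1$ lengths. The tracker plays $V_t^p$ with probability $\pi_{t,p}$, where $\pi_1$ is uniform and, with squares taken componentwise,
\[
y_{t,p}=V_t^p\cdot(\bl_t-\eta m\bl_t^{\,2}),\qquad
\pi_{t+1,p}=\Big(1-\frac1T\Big)\frac{\pi_{t,p}e^{-\eta y_{t,p}}}{\sum_{p'}\pi_{t,p'}e^{-\eta y_{t,p'}}}+\frac1{PT}.
\]

\paragraph{Hiring scouts.}
Scouts come in scales $1\le j\le\log_2(T/B)$ and levels $1\le k\le K$, where $K=\lceil\log_\Gamma(dT)\rceil+2\le\Lambda/3$. Put
\begin{gather*}
\Theta_j=2^j\Delta/\delta,\qquad \rho_k=\Gamma^{k-1}/d,\qquad x_{j,k}=\Theta_j\big(w(1+1/K)\big)^{K-k},\\
X_j=3w^K\Theta_j,\qquad\sigma_j=X_j/(m\Lambda),\qquad\theta_j=X_j/(4m^2\Lambda).
\end{gather*}
The thresholds satisfy $wx_{j,k}\le X_j$, and $wx_{j,k}+\Delta\le x_{j,k-1}$ for $k\ge2$.

Component $i$ \emph{reaches} $(j,k)$ at the first checkpoint $t$ with $H_{t,i}\ge k2^jB$. It then draws an independent Poisson variable $\nu_{i,j,k}$ of mean $\rho_k$. Testing every component with a positive draw would be too expensive, so we test them in bulk. For each $(j,k)$ and each group, let $U$ be the set of components of the group that have just made a positive draw. Call the oracle on $\bL_t-x_{j,k}\mathbf 1_U$. If the answer $v$ has $g_t(v)\le x_{j,k}|v\cap U|$, hire a scout of scale $j$ and weight $\nu_{i,j,k}$ for each $i\in v\cap U$, remove these components from $U$, and repeat. Otherwise stop. Gaps are positive, so every call but the last hires a scout. Moreover, for a component $i$ with a positive draw,
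\begin{equation}\label{eq:hire}
g_t(i)\le x_{j,k}\ \Longrightarrow\ i\text{ gets a scout}\ \Longrightarrow\ g_t(i)\le wx_{j,k}.
\end{equation}

The lists are built from $\Lambda$ vectors $Y^1,\dots,Y^\Lambda$, drawn once at the start. Here $Y^r_i=Z^r_i-Z^r_0$, and all $Z^r_0,\dots,Z^r_d$ are independent standard exponentials. Algorithm~\ref{alg} puts the parts together. Apart from the oracle it runs in polynomial time.

\begin{algorithm}[h]
\caption{\scout}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE Let a scout or the tracker play. Observe $G_t$, compute $h_t$ and $\bl_t$, and update the tracker.
\IF{$t$ is a checkpoint}
\STATE Compute $M_t$ and hire new scouts, with empty lists.
\STATE If the total weight ever hired exceeds $1/\gamma$, \emph{abort}: repeat the last action until the end.
\FOR{each active scout, with component $i$ and scale $j$}
\STATE Delete from its list every action whose gap has grown by more than $\theta_j$ since it was listed.
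\STATE If the list is empty and $g_t(i)>2X_j$, retire the scout.
\STATE If the list is empty and $g_t(i)\le2X_j$, list $\argmin_{v\in\Sw,\,v\ni i}v\cdot(\bL_t-\sigma_jY^r)$ for $r=1,\dots,\Lambda$.
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A minimum over the actions containing $i$ takes one call, with a very negative cost on $i$. An empty list thus costs at most $\Lambda+1$ calls, and a nonempty list costs none.

\subsection{Performance guarantees for \scout}

\begin{theorem}\label{thm:main}
If $B^2\ge4m\Gamma\Lambda^3A$, then \scout satisfies
\[
R_T=O\Big(\Lambda^2mB+\frac{\Lambda^{10}\Gamma^5m^4A}{B}\Big),\qquad
\E N=O\Big(\Lambda^6m^2\Big(\frac TB+\min\Big\{d,\frac{\Gamma A}B\Big\}\Big)\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:cover} below shows that few scouts are hired, and that the estimation error of every action is at most $\Delta$ or a $\delta$ fraction of its gap. It follows that $M_T\le\min_vv\cdot L_T+2\Delta$. The tracker keeps up with $M$, because each interval in a partition is charged the regret of a fresh perturbed leader. Finally, one action on each list is an isolated minimizer of the perturbed gap. Once it is deleted, \eqref{eq:mono} shows that this minimum has risen for good. A scout therefore uses only $\tO(m^2)$ lists in its life, which bounds both its calls and its loss. The full proof is in Appendix~\ref{app:main}.
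\end{proof}

The main difficulty is that the hidden times, the gaps and the surviving scouts all depend on one another. The next lemma, proved in Appendix~\ref{app:cover}, resolves this by induction from coarse scales to fine ones. The coarser scales make the estimated gaps so close to the true ones that the survival of a scout can be read off the true losses, which are fixed in advance.

\begin{lemma}\label{lem:cover}
Under the assumption of Theorem~\ref{thm:main}, the following hold on an event $\mathcal E$ of probability at least $1-(dT)^{-10}$. The algorithm does not abort, the scouts of scale $j$ have total weight at most $\Gamma\Lambda^3A/(2^jB)$, and
\[
|v\cdot(\bL_t-L_t)|\le\max\{\Delta,\delta g_t(v)\}\qquad\text{for all $v\in\Sw$ and all checkpoints $t$.}
\]
\end{lemma}

Choosing $B$ of order $R/(\Lambda^2m)$ in Theorem~\ref{thm:main} and comparing with Theorem~\ref{thm:obl} gives our main result.

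\begin{corollary}
Let $N^*(R)$ be the least worst-case expected number of calls with which regret $R$ can be guaranteed, over action sets of width $w$ and oblivious environments with all $\alpha_t\le\alpha$. Let $d\ge2m$. There is an absolute constant $C$ such that, for $C\Lambda^6(\Gamma m)^{5/2}\sqrt{\alpha T}\le R\le mT/8$,
\[
\min\Big\{\frac d{4m},\frac{m\alpha T}{12R}\Big\}\ \le\ N^*(R)\ \le\
\tO\Big(m^2\min\Big\{d,\frac{\Gamma m\alpha T}R\Big\}+\frac{m^3T}R\Big).
\]
The last term can be dropped if $d\ge mT/R$, which always holds when $T\le\alpha d^2$. For width $1$ and any $d$ and $T$, regret $\tO(m^{5/2}\sqrt{\alpha T})$ is attainable with $\tO(\sqrt{m\alpha T})$ calls.
\end{corollary}

For ordinary semi-bandit feedback ($\alpha=d$) and width $1$, this gives regret $\tO(m^{5/2}\sqrt{dT})$ with $\tO(m^2d+\sqrt{mT/d})$ calls in total.

\paragraph{Conclusion}
Up to powers of $m$ and subpolynomial factors, the $dT$ calls of \fplix can be reduced to $\min\{d,\sqrt{\alpha T}\}$ and no further, for all $T\le\alpha d^2$. Three questions remain open. We have not determined the exact powers of $m$, and in particular our regret is a factor $m$ above that of \fplix. We do not know whether the factor $\Gamma$ is needed for sets of larger width. For $T>\alpha d^2$, our bounds of $d$ and $\sqrt{T/\alpha}$ do not meet; the excess comes from the benchmark, the tracker and the tests made at each checkpoint.

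\appendix

\section{Analysis of the tracker}\label{app:tracker}

Throughout the appendices we assume $B^2\ge4m\Gamma\Lambda^3A$. As $A\ge T\ge B$, this implies $\gamma\le1/4$. If the algorithm aborts, all processes are stopped at that checkpoint.

Let $\E_t$ denote expectation given the past and all perturbations. The IX estimate has conditional mean $\ell_{t,i}(1-h_{t,i})$ and second moment at most $h_{t,i}/\gamma$. Hence
\begin{equation}\label{eq:mom}
\ell_{t,i}+h_{t,i}\le\E_t\bl_{t,i}\le\ell_{t,i}+2h_{t,i},\qquad
\E_t\bl_{t,i}^{\,2}\le\frac{h_{t,i}}\gamma+4h_{t,i}\le\frac{2h_{t,i}}\gamma,\qquad 0\le\bl_{t,i}\le\frac2\gamma .
\end{equation}
Put $\tilde\ell_t=\bl_t-2\eta m\bl_t^{\,2}$. Since $\gamma=4\eta m$,
\begin{equation}\label{eq:tilde}
0\le\tilde\ell_{t,i}\le\bl_{t,i}\qquad\text{and}\qquad\E_t\tilde\ell_{t,i}\ge\ell_{t,i}.
\end{equation}
Let $\mathcal H$ consist of the vectors $Y^r$, the Poisson draws and the selections of scouts over the whole game. It determines all estimates, and it is independent of the tracker's perturbations.

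\begin{lemma}\label{lem:tracker}
Let $u_t=\sum_p\pi_{t,p}V^p_t$. For all checkpoints $s\le s'$,
\[
\E\Big[\sum_{s<t\le s'}u_t\cdot\tilde\ell_t\,\Big|\,\mathcal H\Big]\le M(s,s').
\]
All the leaders $V_t^p$ can be computed with $O(\Lambda^4m^2T/B)$ calls in expectation.
\end{lemma}

\begin{proof}
It suffices to bound the sum over a dyadic interval $I$, of length $2^pB$, by the cost of $I$. Given $\mathcal H$, the estimates form a fixed nonnegative sequence. The standard bound for exponential perturbations (\cite{NB13}; see \cite[Lemmas 6 and 7]{KNVM14}) then states that
\[
\E\Big[\sum_{t\in I}\big(V_t^p\cdot\bl_t-\eta(V_t^p\cdot\bl_t)^2\big)\,\Big|\,\mathcal H\Big]\le\min_{v\in\Sw}\sum_{t\in I}v\cdot\bl_t+\frac{m(\log d+1)}\eta .
\]
By Cauchy--Schwarz, each summand on the left is at least $y_{t,p}$. Next, $y_t\ge0$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so
\[
\log\frac{\pi_{t+1,p}}{\pi_{t,p}}\ge-\frac2T-\eta y_{t,p}+\eta\sum_{p'}\pi_{t,p'}\Big(y_{t,p'}-\frac\eta2y_{t,p'}^2\Big)\ge-\frac2T-\eta y_{t,p}+\eta\,u_t\cdot\tilde\ell_t .
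\]
Summing over $I$ gives $\sum_Iu_t\cdot\tilde\ell_t\le\sum_Iy_{t,p}+(\log(PT)+2)/\eta$. The two overheads add up to at most $\Lambda mB$, which proves the first claim.

For the second claim, fix $I$ and its perturbation $Z$. Call an interval $(a2^b,(a+1)2^b]\subseteq I$ with $b\ge0$ \emph{binary}. Starting with $I$ itself, we process a binary interval $J=(s,s']$ as follows. Compute the leader $V$ for round $s+1$. Say that $V$ \emph{survives} $z$ if it remains the leader after the cumulative estimate of each of its components is increased by $z$. With $O(\Lambda)$ calls, find the largest $z\in\{0,1,2,4,\dots,T^2\}$ that it survives. As estimates are nonnegative, $V$ is the leader in every round $t\in J$ with $V\cdot(\bL_{t-1}-\bL_s)\le z$. If this condition first fails at $t\in J$, split $(t-1,s']$ into at most $\Lambda$ binary intervals and process them in turn.

Let $z(v)$ be the least power of two that is at least $\max\{1,v\cdot(\bL_{s'}-\bL_s)\}$. By \eqref{eq:mom}, $z(v)\le T^2$. Call a binary interval \emph{bad} if its initial leader $V$ does not survive $z(V)$. Only bad intervals are split, and no interval is processed twice. Given $\mathcal H$, translate the event $\{V=v\}$ by $Z\mapsto Z+\eta z(v)v$. On the translate, $V=v$ and it survives $z(v)$. The translation multiplies probability by at least $e^{-\eta mz(v)}$. Since $\E_t\bl_{t,i}\le3$,
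\[
\PP(J\text{ is bad})\le\eta m\,\E z(V)\le\eta m(1+6m|J|)\le7m^2|J|/B .
\]
So $I$ contains at most $7\Lambda m^2|I|/B$ bad intervals in expectation, and it costs $O(\Lambda^3m^2|I|/B)$ calls. The dyadic intervals have total length $PT\le\Lambda T$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\paragraph{The event $\mathcal E$.}
For a checkpoint $s$, let $f_s(i)=\min_{v\in\Sw,\,v\ni i}v\cdot L_s$. Let $\mathcal W_s$ be the family of the at most $d$ sets $\{i':f_s(i')\le f_s(i)\}$. These sets are deterministic. Let $E_{j,k}$ be the set of components that reach $(j,k)$ with gap at most $wx_{j,k}$ at that moment. The event $\mathcal E$, which is determined by $\mathcal H$, consists of three statements.

(E1) For all $i$ and all intervals $I$,
\[
-\Lambda/\gamma\le\sum_{t\in I}(\bl_{t,i}-\ell_{t,i})\le3\sum_{t\in I}h_{t,i}+2\Lambda/\gamma .
\]
By \eqref{eq:mom} and the usual quadratic bounds on the exponential, $\E_te^{-\gamma\bl_{t,i}}\le e^{-\gamma\ell_{t,i}}$ and $\E_te^{\gamma\bl_{t,i}/2}\le e^{\gamma(\ell_{t,i}+3h_{t,i})/2}$. So each inequality fails with probability at most $e^{-\Lambda}$.

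(E2) For all $(j,k)$, we have $\sum_{i\in E_{j,k}}\nu_{i,j,k}\le2\rho_k|E_{j,k}|+\Lambda$. Further, take any round $t$, the last checkpoint $s<t$, any component $i$ and any $W\in\mathcal W_s$. Let $D$ consist of the members of $W\cap N_t^-(i)$ that reach $(j,k)$ by time $s$, with gap at most $x_{j,k}$ at that moment. Then $\sum_{i'\in D}\nu_{i',j,k}\ge\rho_k|D|/2-\Lambda$.

Because $W$ and $G_t$ are deterministic, membership in $D$ is decided before the corresponding draw is made, as is membership in $E_{j,k}$. Hence $\exp(\sum_{E_{j,k}}\nu-(e-1)\rho_k|E_{j,k}|)$ and $\exp(-\sum_D\nu+(1-1/e)\rho_k|D|)$ both have mean one. Each inequality fails with probability at most $e^{-\Lambda}$.

(E3) For all $r$, $\|Y^r\|_\infty\le\Lambda$. For each scale $j$, checkpoint $t$ and component $i$ that lies in some action, there is an $r$ such that the minimizer of $v\cdot(L_t-\sigma_jY^r)$ over the actions containing $i$ beats all other such actions by at least $\sigma_j/(3m)=4\theta_j/3$.

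To bound the probability, fix $j,t,i,r$ and put $z=1/(3m)$. Translate the event that $v$ is the minimizer by adding $z$ to $Z_0^r$ and $2z$ to $Z^r_{i'}$ for each $i'\in v$. This increases the advantage of $v$ over any $v'\ne v$ by $\sigma_jz\|v-v'\|_1\ge\sigma_jz$. It multiplies probability by at least $e^{-(2m+1)z}\ge1/e$. The translates for different $v$ are disjoint, so each $r$ succeeds with probability at least $1/e$, independently of the others.

A union bound gives $\PP(\mathcal E)\ge1-(dT)^{-10}$ for large $C_0$. The rest of the proof is deterministic, on $\mathcal E$.

\paragraph{The induction.}
Write $g_t^\circ(v)=v\cdot L_t-M_t+\Delta$ for the gap under the true losses. For $j\ge0$, with $\Theta_j=2^j\Delta/\delta$, consider the following statements about all checkpoints $t$:
\begin{align*}
(\mathrm A_j)\qquad&|g_t(v)-g^\circ_t(v)|\le\delta\max\{\Theta_j,g_t(v)\}\quad\text{for all }v\in\Sw;\\
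(\mathrm H_j)\qquad&g_t(i)\le\Theta_j/2\ \text{ implies }\ H_{t,i}<K2^jB\quad\text{for all }i.
\end{align*}
We will use $(\mathrm A_j)$ through its consequence
\begin{equation}\label{eq:acc}
x\ge\Theta_j\ \text{ and }\ \min\{g_t(v),g_t^\circ(v)\}\le x\quad\Longrightarrow\quad|g_t(v)-g_t^\circ(v)|\le2\delta x .
\end{equation}
Statement $(\mathrm H_j)$ is trivial when $2^jB>T$. The next two steps therefore give $(\mathrm A_0)$, which is the accuracy claim of the lemma.

\emph{Step 1: if $(\mathrm H_{j'})$ holds for all $j'>j$, then $(\mathrm A_j)$ holds.}
Fix $t$ and $v$, and let $x=\max\{\Theta_j,g_t(v)\}$. Take the least $j'>j$ with $g_t(v)\le\Theta_{j'}/2$. Then $2^{j'}\le4x/\Theta_0$, and $(\mathrm H_{j'})$ applies to every $i\in v$. Summing (E1) over $i\in v$ gives
\[
|g_t(v)-g_t^\circ(v)|\le3mK2^{j'}B+\Lambda B\le(12mK+\Lambda)B\,x/\Theta_0\le\Delta x/\Theta_0=\delta x .
\]

\emph{Step 2: for a scale $j$, $(\mathrm A_j)$ implies $(\mathrm H_j)$ and}
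\begin{equation}\label{eq:count}
\rho_{k-1}|E_{j,k}|\le\Lambda^2A/(2^jB)\qquad(2\le k\le K).
\end{equation}
Fix $k\ge2$ and a round $t$, and let $s<t$ be the last checkpoint. Let $C_t$ be the set of members of $E_{j,k}$ that by time $s$ have reached $(j,k-1)$ but not $(j,k)$. Suppose that it is nonempty. By \eqref{eq:mono}, each member has gap at most $wx_{j,k}+\Delta\le x_{j,k-1}\le X_j$ at all checkpoints up to $s$.

Let $W$ be the smallest set in $\mathcal W_s$ that contains $C_t$. By \eqref{eq:acc}, each member of $C_t$ lies in an action with $g_s^\circ(v)\le(1+2\delta)X_j$. By the definition of $W$, so does each member of $W$. Applying \eqref{eq:acc} again, each member of $W$ has gap at most $3X_j/2$ at time $s$. By \eqref{eq:mono}, its gap was at most $2X_j$ at all earlier checkpoints. Thus no scout of scale $j$ with component in $W$ has retired.

Now take $i\in C_t$ and apply (E2) to $W\cap N_t^-(i)$ at level $k-1$. The resulting set $D$ contains $C_t\cap N_t^-(i)$. By \eqref{eq:hire}, every positive draw in $D$ produced a scout. All these scouts are active in round $t$, and their actions reveal $i$. Hence $o_{t,i}/\gamma\ge\rho_{k-1}|C_t\cap N_t^-(i)|/2-\Lambda$, which gives
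\[
\rho_{k-1}h_{t,i}\le\frac{2\Lambda}{|C_t\cap N_t^-(i)|}.
\]
Lemma~\ref{lem:graph}, applied to the subgraph of $G_t$ induced on $C_t$, yields
\[
\rho_{k-1}\sum_{i\in C_t}h_{t,i}\le4\Lambda\alpha_t\log(1+d)\le\Lambda^2\alpha_t/2 .
\]
Hidden time grows by at most $B$ between checkpoints. So each $i\in E_{j,k}$ collects hidden time at least $2^jB-B\ge2^jB/2$ in the rounds with $i\in C_t$. Summing over $t$ proves \eqref{eq:count}.

Since $\rho_{K-1}\ge T\ge B>\Lambda^2A/B$, the set $E_{j,K}$ is empty. If $(\mathrm H_j)$ failed for a component $i$, then by \eqref{eq:mono} it would have reached $(j,K)$ with gap at most $\Theta_j/2+\Delta\le x_{j,K}$. It would then belong to $E_{j,K}$. This proves $(\mathrm H_j)$.

\paragraph{The total weight.}
We have $\rho_1|E_{j,1}|\le1\le A/(2^jB)$. By \eqref{eq:hire}, (E2) and \eqref{eq:count}, the weight hired at scale $j$ is at most
\[
K\big(2\Gamma\Lambda^2A/(2^jB)+\Lambda\big)\le\Gamma\Lambda^3A/(2^jB).
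\]
The sum over $j\ge1$ is at most $\Gamma\Lambda^3A/B\le1/\gamma$. The argument covers all hiring up to and including a possible abort, so no abort occurs.\qed

\section{Full proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound what a single scout can cost.

\begin{lemma}\label{lem:scout}
On $\mathcal E$, a scout of scale $j$ receives at most $33m^2\Lambda^2$ lists. If it is active during $(s,s']$ and $v_t$ heads its list in round $t$, then
\[
\sum_{s<t\le s'}v_t\cdot\bl_t\le M_{s'}-M_s+17\Lambda^2X_j .
\]
\end{lemma}

\begin{proof}
Let $i$ be the scout's component, and consider only actions containing $i$. Put
\[
\phi_t^r(v)=g_t(v)-\sigma_jv\cdot Y^r,\qquad\psi_t^r(v)=g^\circ_t(v)-\sigma_jv\cdot Y^r,\qquad F^r_t=\min_v\phi_t^r(v).
\]
By (E3), $|\sigma_jv\cdot Y^r|\le X_j$. Also $\Delta\le\delta X_j=4\theta_j/\Lambda$.

Suppose that a list is created at time $t$. Then $-X_j\le F_t^r\le3X_j$ for all $r$. Label the list with an index $r$ given by (E3). We claim that only one action has $\phi^r_t(v)\le F_t^r+\theta_j$. Otherwise some such action $v$ differs from the minimizer $v^\circ$ of $\psi_t^r$. We have $g_t(v)\le5X_j$, so (E3) and \eqref{eq:acc} give
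\[
\psi_t^r(v^\circ)\le\psi_t^r(v)-4\theta_j/3\le F_t^r-\theta_j/3+10\delta X_j .
\]
In particular $g^\circ_t(v^\circ)\le5X_j$. By \eqref{eq:acc} again, $\phi_t^r(v^\circ)\le F_t^r-\theta_j/3+20\delta X_j<F_t^r$, a contradiction.

The unique action in the claim is on the list. By the time the list is empty, every action has therefore had $\phi^r$ above $F_t^r+\theta_j$ at some checkpoint. By \eqref{eq:mono}, $F^r$ stays above $F_t^r+\theta_j/2$ from then on. So at most $1+8X_j/\theta_j\le33m^2\Lambda$ lists carry the label $r$, and there are $\Lambda$ labels.

Next, suppose that an action $v$, listed at time $t_0$, heads the list during $(t_1,t_2]$. By (E1), $v\cdot\bL$ grows by at most $4mB+\Lambda B\le\Delta$ between consecutive checkpoints. By \eqref{eq:cut}, $M$ falls by at most $\Delta$. The action was not deleted at time $t_2-B$, so $g_{t_2}(v)\le g_{t_0}(v)+\theta_j+2\Delta$. Moreover $g_{t_1}(v)\ge g_{t_0}(v)-\Delta$. Hence
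\[
v\cdot(\bL_{t_2}-\bL_{t_1})\le M_{t_2}-M_{t_1}+2\theta_j .
\]
Summing over the at most $33m^2\Lambda^3$ listed actions proves the lemma.
\end{proof}

\paragraph{Regret.}
Let $a_t=\E_tV_t$. By \eqref{eq:tilde}, the expected loss before an abort is at most $\E\sum_ta_t\cdot\tilde\ell_t$. This sum is always at most $T^2$, and the loss after an abort is at most $mT$. The complement of $\mathcal E$ therefore contributes $O(1)$.

Condition on an outcome of $\mathcal H$ in $\mathcal E$. To each scout ever hired, associate the sequence that equals its action $v_t$ during its active period $(s,s']$ and equals $u_t$ in all other rounds. Then $(a_t)$ is a convex combination of these sequences, with coefficients $\gamma\nu$, and of $(u_t)$. By Lemma~\ref{lem:tracker}, the expected $\tilde\ell$-loss of $(u_t)$ is at most $M_T$. By Lemmas~\ref{lem:tracker} and~\ref{lem:scout} and by \eqref{eq:cut}, that of the sequence of a scout of scale $j$ is at most
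\[
M_s+(M_{s'}-M_s+17\Lambda^2X_j)+(M_T-M_{s'}+\Delta)\le M_T+18\Lambda^2X_j .
\]
Using the weights from Lemma~\ref{lem:cover} and $X_j/(2^jB)=3w^K\Lambda^4m^3$, we obtain
\[
\E\Big[\sum_ta_t\cdot\tilde\ell_t\,\Big|\,\mathcal H\Big]\le M_T+\sum_j\gamma\,\frac{\Gamma\Lambda^3A}{2^jB}\,18\Lambda^2X_j
= M_T+O\Big(\frac{\Lambda^{10}\Gamma w^Km^4A}B\Big).
\]
The choice of $\Gamma$ ensures $w\le\Gamma$ and $w^{\log_\Gamma(dT)}\le\Gamma$, so $w^K\le\Gamma^4$. Finally, for every $v\in\Sw$, Lemma~\ref{lem:cover} gives
\[
M_T=v\cdot\bL_T+\Delta-g_T(v)\le v\cdot L_T+\max\{\Delta,\delta g_T(v)\}+\Delta-g_T(v)\le v\cdot L_T+2\Delta .
\]
As $\Delta=\Lambda^2mB$, this proves the regret bound.

\paragraph{Oracle calls.}
The benchmark takes at most $2T/B$ calls, and the tracker takes $O(\Lambda^4m^2T/B)$ in expectation. At most $m\Lambda^2T/B$ hiring calls hire nobody. Every other call is charged to a scout. On $\mathcal E$, each scout is charged $O(m^2\Lambda^3)$ calls by Lemma~\ref{lem:scout}. Weights are at least one, so Lemma~\ref{lem:cover} bounds the number of scouts by $\Gamma\Lambda^3A/B$. A component reaches each pair $(j,k)$ at most once, so this number is also at most $\Lambda^2d$. Outside $\mathcal E$ the scouts make $O(\Lambda^3dT)$ calls, which contributes $O(1)$ to the expectation. Adding these terms completes the proof.\qed

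\end{document}
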